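# Accounting for bounded unobserved covariates without sparsity or negative controls

Claude

*Autonomous unpublished manuscript*

## Summary

Methods that adjust high-throughput data for unobserved covariates usually restrict the effects of interest, by assuming sparsity or known control units. We show that such restrictions can be dropped when the latent covariates are bounded, as cell proportions and batch indicators are, and their distribution overlaps across values of the covariate of interest. We study the linear model with $p$ responses, $n$ independent samples, Gaussian errors and a known number $K$ of latent covariates. Their strength $\lambda$ is bounded below, with $n^{3/2}/(p\lambda)\to0$ and $\log p=O(n^{1/2})$. Suppose that overlap is strict and that the latent distribution has mass at least of order $t^\alpha$ within distance $t$ of its edge in $K$ independent directions. We prove that arbitrary effects can be estimated as well as if the latent covariates were observed, uniformly over this class, if and only if $\alpha<2$ and $n^2/(p\lambda\log n)\to0$. We also find the exact threshold under weaker overlap, and one estimator attains both thresholds without tuning. Lastly, for a binary covariate following a logistic model, we give root-$n$ inference for every fixed bounded latent distribution and determine the smallest possible increase in variance caused by not observing the latent covariates.

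*Some key words:* Cell type heterogeneity; Confounding; Dense effects; Minimax rate; Overlap; Semiparametric efficiency; Unobserved covariates.

## 1. Introduction

Suppose that expression or methylation is recorded at $p$ genomic units in each of $n$ samples, and that

$$y_i=\mu+Bx_i+Lc_i+e_i,\qquad e_i\sim N_p(0,\Sigma),\quad \Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)\qquad(i=1,\ldots,n).\tag{1}$$

Here $x_i\in\mathbb R^d$ is observed and $c_i\in\mathbb R^K$ is not. The targets are the rows $\beta_1,\ldots,\beta_p$ of $B$. The difficulty is that, for any $D\in\mathbb R^{K\times d}$, the substitution

$$(B,c_i)\mapsto(B+LD,\;c_i-Dx_i)\tag{2}$$

leaves the data unchanged.

The usual remedy is to restrict $B$. One assumes that certain known rows vanish (Gagnon-Bartsch & Speed, 2012), that $B$ is sparse or nearly orthogonal to $L$ (Wang et al., 2017; Bing et al., 2022; Du et al., 2023), or that its entries follow a unimodal prior (Gerard & Stephens, 2020). Without such assumptions, one turns to sensitivity bounds (Zheng et al., 2022).

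McKennan & Nicolae (2019) proved that even moderately weak factors can be removed as effectively as if they had been observed. Their theorem requires the fraction of nonzero effects to be $o(n^{-3/2}\lambda)$, where $\lambda$ is the smallest eigenvalue of $np^{-1}L^TL$. They closed by asking when practitioners should pay to measure quantities such as cell composition, and suggested that this may be worthwhile when $B$ is dense. The dense case matters: their own analysis reports more than 10 000 sites related to asthma.

This article treats that question with no assumption on $B$. The substitution (2) translates the conditional distribution of $c$ by an amount that depends on $x$. A Gaussian regression model for $c$ cannot see such a translation. Cell proportions, however, lie in the same simplex for cases and controls, and a simplex does not coincide with any of its translates. Pooling the $p$ responses makes its edges visible, and edges can often be located with error $o(n^{-1/2})$. We turn this observation into two results, both for bounded covariates and under the conditions on $(n,p,\lambda)$ in Assumption 1.

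The first uses no parametric model for the dependence between $c$ and $x$. It gives necessary and sufficient conditions on the overlap, the edges and $\lambda$ for uniform equivalence with ordinary least squares computed from the true $c_i$; see Theorems 1 and 2 and Corollary 1. The second assumes that $x$ is binary and logistic in $c$, and needs no condition on the edges. It gives the efficient variance and an estimator that attains it; see Theorems 3 and 4. The cost of not measuring $c$ is the inverse of the non-Gaussian part of its Fisher information for location. It is zero when that information is infinite in every direction.

Several earlier ideas are related. Identification from extremes goes back at least to Chamberlain (1986). The closest work we know is Wang & Miao (2024), who identify an additive effect on a single outcome from extreme conditional quantiles. Our Proposition 1 is an instance of that principle. The role of the exponent two in estimating a boundary is classical (Ibragimov & Has'minskii, 1981; Smith, 1994), and Goldenshluger & Tsybakov (2004) study endpoints observed with noise. Discrete latent variables can be handled without sparsity by mixture methods (Luo & Wei, 2019; Zhou et al., 2024; Saha et al., 2026), although the results of Zhou et al. (2024) for linear factor models again assume zeros in $B$. Non-Gaussianity has been used for identification in other models (Hoyer et al., 2008; Shuai et al., 2023). To our knowledge, the thresholds for oracle equivalence and the efficiency bound below are new. All proofs are in the Supplementary material, which follows § 5.

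## 2. The model, our estimators and intuition

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean, Hilbert space or operator norm, $\ell_g$ for the $g$th row of $L$, and $\pi(t)=e^t/(1+e^t)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. The dimensions $d$ and $K$ are fixed, and $K$ is known. For simplicity $n=3m$ for an integer $m$.

### 2.2. A model for the data

We assume (1), where the pairs $(x_i,c_i)$ are independent copies of $(x,c)$ and are independent of the independent errors $e_i$. Both $\mu$ and $B$ are arbitrary. Observed nuisance covariates can therefore be included in $x$.

The oracle estimator $\hat\beta_g^{\rm OLS}$ is the coefficient of $x_i$ in the least squares regression of $y_{gi}$ on $(1,x_i,c_i)$, using all $n$ samples.

### 2.3. Estimating $B$ when it may be dense

Divide the samples into three fixed folds $I_1,I_2,I_3$ of size $m$, indexed modulo three.

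**Algorithm 1** (Estimation by maximizing overlap). For $j=1,2,3$, carry out the following steps.

(a) Regress $y_i$ on $(1,x_i)$ over $i\in I_{j+1}$. Let $\hat U\in\mathbb R^{p\times K}$ contain the first $K$ left singular vectors of the residual matrix. Define the scores $u_i=\hat U^Ty_i$ for $i\notin I_{j+1}$.

(b) Let $P_m$ be the empirical distribution of $(x_i,u_i)$ over $I_j$, and let $\eta=n^{-1}\log n$. Choose $D_j\in\mathbb R^{K\times d}$ to minimize

$$T(D)=\sup_{G,H}\frac{P_m(x\in G)\,P_m(u-Dx\in H)}{P_m(x\in G,\;u-Dx\in H)+\eta},\tag{3}$$

where $G\subset\mathbb R^d$ and $H\subset\mathbb R^K$ range over closed half-spaces.

(c) For each $g$, regress $y_{gi}$ on $(1,x_i,u_i-D_jx_i)$ over $I_j$. Call the last two coefficient vectors $\hat\beta_{gj}$ and $\hat\ell_{gj}$.

Return $\hat\beta_g=(\hat\beta_{g1}+\hat\beta_{g2}+\hat\beta_{g3})/3$.

The function $T$ takes finitely many values, so a minimizer exists. Our results hold for any measurable choice of it.

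The second algorithm is for $x\in\{0,1\}$. Let $\mathcal F$ be the space of complex functions that are square integrable under $N_K(0,I)$, regarded as a real Hilbert space. Define $\Phi(v)\in\mathcal F$ to be the function $t\mapsto\exp(\mathrm it^Tv)$. Since $\langle\Phi(v),\Phi(v')\rangle=\exp(-\|v-v'\|^2/2)$, the calculations below involve only this kernel and its derivatives.

**Algorithm 2** (Estimation under a logistic model). Fix $R>0$ and let $\rho=1/\log n$. Run Algorithm 1 with Step (b) replaced by the following steps.

(b1) From $I_{j+2}$, compute the group means $\bar u_0,\bar u_1$ of the scores and their pooled within-group covariance $\hat\Psi$. Set $\tilde u_i=\hat\Psi^{-1/2}(u_i-\bar u_{x_i})$ for $i\in I_j$.

(b2) For $\theta=(\omega_0,\omega,\delta)\in\mathbb R^{1+2K}$, let

$$\psi(\theta;x,u)=\big[x-\pi\{\omega_0+\omega^T(u-\delta x)\}\big]\,\Phi(u-\delta x),$$

and let $\bar\psi(\theta)$ be the average of $\psi(\theta;x_i,\tilde u_i)$ over $I_j$. Let $\tilde\theta$ minimize $\|\bar\psi(\theta)\|$ over $\|\theta\|\le R$.

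(b3) Let $\hat\Gamma$ be the derivative of $\bar\psi$ at $\tilde\theta$, and let $\hat S$ be the average of $\psi\otimes\psi$ at $\tilde\theta$. With $T$ in a superscript also denoting the adjoint, set

$$\hat\Lambda=\{\hat\Gamma^T(\hat S+\rho)^{-1}\hat\Gamma\}^{-1}\hat\Gamma^T(\hat S+\rho)^{-1},\qquad\hat\theta=\tilde\theta-\hat\Lambda\bar\psi(\tilde\theta),\qquad D_j=\bar u_1-\bar u_0+\hat\Psi^{1/2}\hat\delta .$$

### 2.4. Intuition regarding Step (b)

Step (a) uses only residuals, so $\hat U$ does not depend on $B$. As in Fan & Liao (2022), projecting independent samples gives proxies for the factors. After a change of basis, $u_i$ equals a constant plus $\Delta x_i+c_i$ for an unknown $K\times d$ matrix $\Delta$, with noise of size

$$\varepsilon=\{n/(p\lambda)\}^{1/2}.$$

The ambiguity (2) is therefore reduced to estimating $\Delta$.

The ratio in (3) is large when some region of score space is well populated but is nearly unreachable for some values of $x$. Overlap prevents this at $D=\Delta$. If $D$ is wrong by $t$, a layer of width about $t$ at the edge of the scores is reached by only some values of $x$. When the layer has mass $t^\alpha$, it can be detected once $t$ is somewhat larger than $n^{-1/\alpha}$. This is smaller than $n^{-1/2}$ when $\alpha<2$.

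Under a logistic model the interior of the distribution is also informative. Translating one group by $h$ changes the log odds by about $-h^T\nabla\log f(c)$, where $f$ is that group's density. The logistic coefficients absorb only the affine part of this function. Algorithm 2 extracts the remainder with a continuum of moment conditions, regularized as in Carrasco & Florens (2000).

## 3. Theoretical results

### 3.1. Assumptions

Let $\kappa>1$ be a constant. Unless stated otherwise, all parameters and the law of $(x,c)$ may change with $n$.

**Assumption 1.**

(a) $\|x\|\le\kappa$, $\|c\|\le\kappa$, and the covariance matrix of $(x,c)$ has smallest eigenvalue at least $\kappa^{-1}$.

(b) $\sigma_g^2\in[\kappa^{-1},\kappa]$ and $\|\ell_g\|\le\kappa$ for all $g$, and the smallest eigenvalue of $np^{-1}L^TL$ is at least $\lambda$.

(c) The sequences $p$ and $\lambda$ satisfy $\kappa^{-1}\le\lambda\le n$, $n^{3/2}/(p\lambda)\to0$ and $\log p=O(n^{1/2})$.

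The requirement on factor strength is that of McKennan & Nicolae (2019), and says that $\varepsilon^2=o(n^{-1/2})$. The eigenvalues of $L^TL$ need not be distinct or of the same order.

**Assumption 2.** For constants $\gamma\ge1$ and $\alpha>0$, the following hold for almost every $x$.

(a) $\mathrm{pr}(c\in A\mid x)\ge\kappa^{-1}\mathrm{pr}(c\in A)^\gamma$ for all Borel sets $A$.

(b) There are unit vectors $a_1,\ldots,a_K$ and numbers $h_1,\ldots,h_K$, not depending on $x$, such that $(a_1\cdots a_K)$ has smallest singular value at least $\kappa^{-1}$, $a_k^Tc\ge h_k$ almost surely, and

$$\mathrm{pr}(a_k^Tc\le h_k+t\mid x)\ge\kappa^{-1}t^\alpha\qquad(0<t\le1;\ k=1,\ldots,K).$$

For binary $x$, item (a) with $\gamma=1$ is strict overlap: the propensity score is bounded away from zero and one but is otherwise arbitrary. Larger $\gamma$ lets it approach zero and one. Item (b) is designed for proportions and indicators, for which the hyperplanes $a_k^Tc=h_k$ are faces of a simplex. The analyst does not know $a_k$, $h_k$, $\alpha$, $\gamma$ or $\kappa$.

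**Proposition 1.** *Among models (1) that satisfy Assumptions 1(a) and 2(a), the distribution of $(x,y)$ determines $B$.*

### 3.2. Asymptotic properties of Steps (a) and (c)

**Lemma 1.** *Suppose Assumption 1 holds. With probability tending to one, there is a matrix $W\in\mathbb R^{p\times K}$ with the same column space as $\hat U$ such that*

$$W^TL=I_K,\qquad\|W\|=O_p(\varepsilon),\qquad\max_g\|W_{g*}\|=O_p(\varepsilon^2),\tag{4}$$

*where $W_{g*}$ is the $g$th row of $W$.*

Step (b) of either algorithm is equivariant under invertible linear maps of the scores, and $\hat\beta_g$ is invariant. We may therefore analyse the algorithms with $W$ in place of $\hat U$. Conditionally on $I_{j+1}$, the scores are then exactly

$$u_i=W^T\mu+\Delta_jx_i+c_i+z_i,\qquad\Delta_j=W^TB,\qquad z_i\sim N_K(0,\Xi),\quad\Xi=W^T\Sigma W,\tag{5}$$

with $z_i$ independent of $(x_i,c_i)$.

**Lemma 2.** *Suppose Assumption 1 holds. For any data-dependent $D_1,D_2,D_3$, uniformly in $g\le p$, we have $\hat\ell_{gj}=\ell_g+o_p(1)$ and*

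$$\hat\beta_g=\hat\beta_g^{\rm OLS}+\frac13\sum_{j=1}^3(D_j-\Delta_j)^T\hat\ell_{gj}+o_p(n^{-1/2}).\tag{6}$$

*If $D_j-\Delta_j=o_p(1)$ for each $j$, then for fixed $g$ the sum of the three usual variance estimates from Step (c), divided by nine, is within $o_p(n^{-1})$ of the oracle's variance estimate.*

### 3.3. The exact threshold for oracle equivalence under overlap

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For arbitrary $B$, Algorithm 1 satisfies*

$$\max_{g\le p}\|\hat\beta_g-\hat\beta_g^{\rm OLS}\|=O_p\{(n^{-1}\log n)^{1/(\alpha\gamma)}+\varepsilon(\log n)^{1/2}\}+o_p(n^{-1/2}).$$

*If $\gamma=1$ and $\alpha<2$, the right-hand side improves to $O_p\{\varepsilon(\log n)^{-1/2}\}+o_p(n^{-1/2})$. Both bounds are uniform over the parameters allowed by the assumptions.*

We next show that the power of $n$ and both logarithmic factors multiplying $\varepsilon$ are optimal. Define

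$$r_n=n^{-1/(\alpha\gamma)}+\begin{cases}\varepsilon(\log n)^{-1/2},&\gamma=1,\\ \varepsilon(\log n)^{1/2},&\gamma>1.\end{cases}$$

**Theorem 2.** *Fix $\alpha>0$ and $\gamma\ge1$, let $\kappa$ exceed a constant depending only on $(\alpha,\gamma,d,K)$, and fix sequences $p,\lambda$ as in Assumption 1(c). There is a constant $a>0$ such that every estimator $\tilde\beta_1$ satisfies*

$$\sup\mathrm{pr}(\|\tilde\beta_1-\beta_1\|\ge ar_n)\ge1/5$$

*for all large $n$, where the supremum is over the parameters allowed by Assumptions 1 and 2. Along any subsequence on which $n^{1/2}r_n$ is bounded away from zero, the same holds with $\hat\beta_1^{\rm OLS}$ in place of $\beta_1$. Both statements remain true if $\mu$, $L$ and $\Sigma$ are known.*

**Corollary 1.** *In the setting of Theorem 2, there is an estimator for which $n^{1/2}\max_g\|\tilde\beta_g-\hat\beta_g^{\rm OLS}\|\to0$ in probability, uniformly over the class, if and only if*

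$$\alpha\gamma<2\qquad\text{and}\qquad\begin{cases}n^2/(p\lambda\log n)\to0,&\gamma=1,\\ n^2\log n/(p\lambda)\to0,&\gamma>1.\end{cases}\tag{7}$$

*Whenever (7) holds, Algorithm 1 is such an estimator.*

*Remark 1.* Under (7), ordinary Wald intervals have the oracle's asymptotic coverage and length, even if every $\beta_g$ is nonzero. The condition on $\lambda$ is stronger than Assumption 1(c), but is plausible at the dimensions of methylation arrays. For $n=100$, $p=3\times10^5$ and $\lambda=1$, the ratio $n^2/(p\lambda\log n)$ is below $0.01$.

### 3.4. The cost of not observing $c$ under a logistic model

When $\alpha\gamma>2$, Theorem 2 shows that overlap alone does not even give a uniform root-$n$ rate. A standard model for case-control data restores that rate for each fixed latent distribution.

**Assumption 3.** We have $d=1$ and $x\in\{0,1\}$. The law of $(x,c)$ does not depend on $n$, and $\mathrm{pr}(x=1\mid c)=\pi_*(c)=\pi(\omega_0^*+\omega^{*T}c)$ for unknown $\omega_0^*,\omega^*$.

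The distribution of $c$ is unknown and need not have a density. Let $P_1$ be its conditional law given $x=1$, and let $w=\pi_*(1-\pi_*)$.

**Definition 1.** A vector $h\in\mathbb R^K$ is a *smooth direction* if there is an $s_h\in L^2(P_1)$ such that

$$\int h^T\nabla f\,dP_1=-\int fs_h\,dP_1\qquad\text{for all }f\in C^1(\mathbb R^K).\tag{8}$$

For such $h$, let

$$J(h)=\min_{\omega_0,\omega}E\big[w(c)\{s_h(c)-\omega_0-\omega^Tc\}^2\big],$$

and let $J(h)=\infty$ otherwise. Define the symmetric matrix $V$ by $\ell^TV\ell=\sup_h\{2\ell^Th-J(h)\}$.

A smooth direction is one along which $P_1$ has finite Fisher information for location. These directions form a subspace. We show in the proof that $J$ is a positive definite quadratic form on it, so $V$ is its finite generalized inverse. Let $v_g$ denote the asymptotic variance of $n^{1/2}(\hat\beta_g^{\rm OLS}-\beta_g)$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $R$ exceeds a constant depending on the law of $(x,c)$. Fix $g$, with $\ell_g$ and $\sigma_g$ not depending on $n$. For arbitrary $B$, Algorithm 2 satisfies, in distribution,*

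$$n^{1/2}(\hat\beta_g-\beta_g)\to N(0,\,v_g+\ell_g^TV\ell_g),\qquad n^{1/2}(\hat\beta_g-\hat\beta_g^{\rm OLS})\to N(0,\,\ell_g^TV\ell_g).$$

*The extra variance is consistently estimated by $\hat\ell_{gj}^T\hat\Psi^{1/2}(\hat\Lambda\hat S\hat\Lambda^T)_{\delta\delta}\hat\Psi^{1/2}\hat\ell_{gj}$ from any fold $j$. If there is no nonzero smooth direction, then $V=0$ and $n^{1/2}\max_g|\hat\beta_g-\hat\beta_g^{\rm OLS}|=o_p(1)$.*

Recall that an estimator is regular in a submodel if its centred and scaled limit law is the same under all $n^{-1/2}$-local alternatives.

**Theorem 4.** *In the setting of Theorem 3, there is a finite-dimensional submodel of (1) through the true parameter, with bounded latent covariates and logistic propensity scores, in which the following hold. The limit law of every regular estimator of $\beta_g$ is the convolution of $N(0,v_g+\ell_g^TV\ell_g)$ with another distribution, and Algorithm 2 is regular. In particular, if $\ell_g^TV\ell_g>0$, no estimator is within $o_p(n^{-1/2})$ of $\hat\beta_g^{\rm OLS}$ under all local alternatives.*

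*Remark 2.* As in Stone's (1975) treatment of a symmetric location model, a single estimator adapts to finite and infinite Fisher information. If $c$ were Gaussian within groups, every $s_h$ would be affine and $J$ would vanish. This agrees with the nonidentifiability of $B$ in the Gaussian model.

## 4. Examples

*Example 1 (Batches).* Let $c$ take values in a fixed finite set, each with conditional probability bounded below. Assumption 2 holds with $\gamma=1$ and every $\alpha>0$. Under Assumption 3 we also have $V=0$, because a discrete law has no nonzero smooth direction.

*Example 2 (Dirichlet regression).* Given $x$, let the proportions of $K+1$ cell types be Dirichlet with parameters in $[\alpha_-,\alpha_+]\subset(0,\infty)$ that depend arbitrarily on $x$. Assumption 2(b) holds with $\alpha=\alpha_+$. If $\gamma>\alpha_+/\alpha_-$, the ratio of any two of these densities has a uniformly bounded moment of order $\gamma/(\gamma-1)$, so Hölder's inequality gives Assumption 2(a). Algorithm 1 therefore matches the oracle if $\alpha_+^2<2\alpha_-$ and $n^2\log n/(p\lambda)\to0$.

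*Example 3 (Cell composition in a case-control study).* Suppose Assumption 3 holds and the proportions among controls are Dirichlet. Exponential tilting does not change the smooth directions. A proportion with parameter at most two has a beta marginal with infinite Fisher information, so a smooth direction cannot move it. Moving mass between two types whose parameters exceed two is smooth, by integration by parts. Since the proportions sum to one, $V=0$ if and only if at most one parameter exceeds two.

*Example 4 (An explicit cost).* Let $K=1$, $c\sim\mathrm{Be}(a,a)$ and $\omega_0^*=\omega^*=0$, so there is no confounding but the analyst does not know this. For $a>2$, the Fisher information of $c$ multiplied by its variance is $1+3/\{(a-2)(2a+1)\}$. Hence, for all $a>0$,

$$\frac{v_g+\ell_g^2V}{v_g}=1+\frac{(a-2)_+(2a+1)}{3}\,\frac{\ell_g^2\,\mathrm{var}(c)}{\sigma_g^2}.$$

This is the factor by which the sample size must grow to compensate for not measuring $c$. It equals one for $a\le2$ and, at a fixed signal-to-noise ratio, diverges as the distribution becomes Gaussian.

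## 5. Discussion

Dense effects do not by themselves make it necessary to measure the latent covariates. Under our assumptions, the value of measuring them depends on the shape of their distribution. Batches, and cell types that are nearly absent from enough samples, can be removed with no asymptotic loss. Covariates that are close to Gaussian are the ones worth measuring, and Theorems 3 and 4 quantify the gain in the logistic model.

Our assumptions replace sparsity and are not implied by it. They use the additivity in (1), a correct value of $K$, and errors whose distribution does not depend on $x$. Overlap fails if $x$ translates the support of $c$, and that translation is then attributed to $B$. The results are asymptotic, and we have not studied finite-sample performance or efficient minimization of (3). When $\alpha\gamma\ge2$, our upper and lower rates differ by logarithmic factors, which does not affect Corollary 1.

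## Supplementary material

We argue along an arbitrary sequence of admissible parameters, which gives the uniformity claimed in § 3.3.

### S1. Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* By Assumption 2(a), almost all conditional laws of $c$ have the same compact support $\mathcal C$. Therefore $t^{-1}\log E(e^{t\ell_g^Tc}\mid x)\to\max_{c\in\mathcal C}\ell_g^Tc$ as $t\to\infty$. The error distribution does not depend on $x$, so for almost all $x,x'$,

$$t^{-1}\{\log E(e^{ty_g}\mid x)-\log E(e^{ty_g}\mid x')\}\to\beta_g^T(x-x').$$

The differences $x-x'$ span $\mathbb R^d$. ∎

*Proof of Lemma 1.* Condition on the covariates in $I_{j+1}$. In an orthonormal basis for the complement of the design, the residual matrix is $LF^T+\tilde E$. Here $F$ is the residualized latent covariate matrix, and $\tilde E$ has independent $N(0,\Sigma)$ columns. Write $F=QF_0$, where $Q^TQ=I_K$ and $F_0=(F^TF)^{1/2}$. With probability tending to one, the singular values of $F_0$ are of order $n^{1/2}$.

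Put $M=LF_0$, $H=M^TM$ and $s^2=p\lambda=n/\varepsilon^2$. Then the smallest eigenvalue of $H$ is $\gtrsim s^2\gtrsim p$, and $\|M\|\lesssim(np)^{1/2}$. After completing $Q$ to an orthogonal matrix and rotating, the residual matrix becomes $(M+E_1,\,E_2)$, where $E_1$ and $E_2$ are independent. Subtract $\mathrm{tr}(\Sigma)I$ from its Gram matrix and call the blocks $A_{11},A_{21},A_{22}$. We have

$$H^{-1/2}A_{11}H^{-1/2}=I+O_p(s^{-1}+p^{1/2}s^{-2}),\qquad\|A_{21}H^{-1/2}\|=O_p(n^{1/2}),$$

$$\|A_{22}\|=O_p\{(np)^{1/2}+n\}=o_p(s^2).$$

The first two bounds follow from second moments, conditioning on $E_1$ for the second. The third follows from Bernstein's inequality for weighted chi-squared sums on a $1/4$-net of the unit sphere.

By interlacing, each of the $K$ largest eigenvalues $\tau$ of the centred Gram matrix is $\gtrsim s^2$. A corresponding unit eigenvector $(v_1,v_2)$ satisfies $v_2=(\tau-A_{22})^{-1}A_{21}v_1$ and

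$$v_1^TA_{11}v_1=\tau\|v_1\|^2-v_1^TA_{21}^T(\tau-A_{22})^{-1}A_{21}v_1\le\tau .$$

Thus $\|H^{1/2}v_1\|^2\le2\tau$ and $\|v_2\|=O_p\{(n/\tau)^{1/2}\}=O_p(\varepsilon)$. The leading right singular space is consequently the graph of a matrix $Z$ with $\|Z\|=O_p(\varepsilon)$. The column space of $\hat U$ is that of

$$W_0=(M+E_1+E_2Z)H^{-1}.$$

Since $\|M^TE_1\|=O_p(\|M\|)$ and $\|M^TE_2\|=O_p(n^{1/2}\|M\|)$,

$$\|M^TW_0-I\|=O_p\{\|M\|(1+n^{1/2}\varepsilon)s^{-2}\}=O_p(\varepsilon+n^{1/2}\varepsilon^2)=o_p(1).$$

Also $\|W_0\|=O_p\{s^{-1}+(p^{1/2}+n^{1/2})s^{-2}\}=O_p(s^{-1})$. The rows of $M$ and $\tilde E$ have norms $O_p(n^{1/2})$ uniformly, because $\log p=O(n)$. The rows of $W_0$ are therefore uniformly $O_p(n^{1/2}s^{-2})$. The matrix $W=W_0(M^TW_0)^{-1}F_0$ satisfies (4). ∎

Below we condition on $W$ and treat the bounds in (4) as deterministic. This is legitimate because they hold with fixed constants on events of probability arbitrarily close to one. We drop the index $j$ where possible.

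### S2. Proof of Lemma 2

The argument uses only (4) and the independence of $W$ from $I_j$. Replacing $\Delta$ by $D$ in Step (c) preserves the span of the regressors. It leaves $\hat\ell_{gj}$ unchanged and adds $(D-\Delta)^T\hat\ell_{gj}$ to $\hat\beta_{gj}$. It therefore suffices to take $D=\Delta$.

Let $q_i=(1,x_i,c_i)$, $\tilde q_i=(1,x_i,c_i+z_i)$ and $G=E(q_iq_i^T)$. The matrix $G$ has a bounded inverse. The constant $W^T\mu$ affects only the intercept, and the error in the regression of $y_{gi}$ on $\tilde q_i$ is

$$\Big(m^{-1}\sum\tilde q_i\tilde q_i^T\Big)^{-1}m^{-1}\sum\tilde q_i(e_{gi}-\ell_g^Tz_i).$$

The matrix being inverted is $G+O_p(n^{-1/2})$, and $m^{-1}\sum\tilde q_iz_i^T=O_p(\varepsilon n^{-1/2}+\varepsilon^2)=o_p(n^{-1/2})$.

The vector $z_ie_{gi}$ has mean $\sigma_g^2W_{g*}=O(\varepsilon^2)$ and sub-exponential norm $O(\varepsilon)$. Bernstein's inequality and a union bound give

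$$\max_g\Big\|m^{-1}\sum z_ie_{gi}\Big\|=O_p\{\varepsilon^2+\varepsilon(n^{-1}\log p)^{1/2}\}=o_p(n^{-1/2}).$$

Gaussian tails give $\max_g\|m^{-1}\sum q_ie_{gi}\|=O_p\{(n^{-1}\log p)^{1/2}\}=o_p(1)$. The regression error is therefore $G^{-1}m^{-1}\sum_{I_j}q_ie_{gi}+o_p(n^{-1/2})$, uniformly in $g$. The oracle has the same expansion with an average over all $n$ samples. Averaging over the folds proves (6).

If $D-\Delta=o_p(1)$, the centred Gram matrix in Step (c), divided by $m$, is within $o_p(1)$ of the covariance matrix of $(x,c)$. The residual variance is $\sigma_g^2+o_p(1)$. This proves the last claim. ∎

### S3. Proof of Theorem 1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed finite Vapnik–Chervonenkis dimension, they imply that with probability $1-O(n^{-1})$ every set in the class satisfies $P-P_m\lesssim(P\eta)^{1/2}$ and $P_m-P\lesssim(P_m\eta)^{1/2}$. Apply them to intersections of at most two half-spaces in $\mathbb R^{d+K}$, with $P$ the law of $(x,u)$. On the resulting event,

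$$P_m(A)+\eta\asymp P(A)+\eta\qquad\text{for all such }A.\tag{S1}$$

*The criterion at the truth.* Put $v=u-\Delta x$. By (5), Assumption 2(a) and Jensen's inequality over $z$,

$$\mathrm{pr}(v\in H\mid x)\ge\kappa^{-1}\mathrm{pr}(v\in H)^\gamma.\tag{S2}$$

Let $y=P(x\in G)P(v\in H)$. By (S1) and (S2), the ratio in (3) at $D=\Delta$ is $\lesssim(y+\eta)/(y^\gamma+\eta)$. Treating $y\le\eta^{1/\gamma}$ and $y>\eta^{1/\gamma}$ separately shows that any minimizer $D$ satisfies

$$T(D)\le T(\Delta)\lesssim\eta^{1/\gamma-1}.\tag{S3}$$

*The criterion at the minimizer.* Fix $k$ and suppose that $b=(\Delta-D)^Ta_k\ne0$. The variable $\xi=b^T(x-Ex)/\|b\|$ is centred, is bounded by $2\kappa$ and has variance at least $\kappa^{-1}$. Hence $E\xi_+=E\xi_-\ge(4\kappa^2)^{-1}$. With $\zeta=(16\kappa^3)^{-1}$, it follows that $P(\xi\le0)\ge\zeta$ and $P(\xi\ge\zeta)\ge\zeta$.

Let $s=\zeta\|b\|$. Let $F$ be the distribution function of $a_k^T(c+z)-h_k$, and let $F_-$ be the essential infimum over $x$ of its conditional distribution function. For real $t$, choose $G=\{\xi\ge\zeta\}$ and choose $H$ so that

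$$\{u-Dx\in H\}=\{a_k^T(c+z)-h_k+\|b\|\xi\le t\}.$$

This event has probability at least $\zeta F_-(t)$. Its intersection with $\{x\in G\}$ has probability at most $F(t-s)$. Moreover, $P_m(x\in G)\gtrsim1$. Combining (3), (S1) and (S3) yields

$$F_-(t)\lesssim\eta^{1/\gamma-1}\{F(t-s)+\eta\}\qquad(t\in\mathbb R).\tag{S4}$$

Assumption 2(b) and the symmetry of $z$ give $F_-(t)\ge t^\alpha/(2\kappa)$ on $(0,1]$. For $t_0=(2\|\Xi\|\log n)^{1/2}\lesssim\varepsilon(\log n)^{1/2}$, the Gaussian tail bound gives $F(-t_0)\le n^{-1}\le\eta$.

Take $t=A\eta^{1/(\alpha\gamma)}$. If $s\ge t+t_0$, then (S4) gives $A^\alpha\eta^{1/\gamma}\lesssim\eta^{1/\gamma}$, which is false for a large constant $A$. Therefore

$$s\lesssim\eta^{1/(\alpha\gamma)}+\varepsilon(\log n)^{1/2}.$$

Now let $\gamma=1$ and $\alpha<2$. By (S2), $F_-\ge F/\kappa$. So (S4) gives a constant $A>1$ such that

$$F(t)+\eta\le A\{F(t-s)+\eta\}\qquad(t\in\mathbb R).$$

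Start from $t=n^{-1/2}$ and apply this inequality $N=\lceil(n^{-1/2}+t_0)/s\rceil$ times. We obtain $n^{-\alpha/2}/(2\kappa)\le2\eta A^N$. Hence $N\gtrsim\log n$, and

$$s\lesssim(n^{-1/2}+t_0)/\log n\lesssim n^{-1/2}/\log n+\varepsilon(\log n)^{-1/2}.$$

Finally, $\|D-\Delta\|\lesssim\max_k\|(\Delta-D)^Ta_k\|$ by Assumption 2(b). Lemma 2 completes the proof. ∎

### S4. Proofs of Theorem 2 and Corollary 1

*Reduction to two distributions.* First let $d=K=1$. Take $x\sim\mathrm{Ber}(1/2)$, $\mu=0$, $\Sigma=I$, $\ell_1=1$ and $\|L\|=\varepsilon^{-1}$. This is possible with all $|\ell_g|\le1$, because $1\le\varepsilon^{-2}\le p$ for large $n$.

We compare two models. In the first, $B=0$ and the conditional laws of $c$ are $(P_0,P_1)$. In the second, $B=bL$ and the laws are $(P_0,P_1')$. Write $P_1'+b$ for the translate of $P_1'$ by $b>0$. We construct admissible laws for which

$$d_{\rm TV}\{P_1*N(0,\varepsilon^2),\;(P_1'+b)*N(0,\varepsilon^2)\}\le1/(2n).\tag{S5}$$

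The statistics $(x_i,\varepsilon^2L^Ty_i)$ are sufficient for the two models. By (S5), the two laws of the data are within total variation distance $1/2$. The error probabilities of any test between them therefore sum to at least $1/2$. Since $\beta_1$ equals $0$ or $b$, the first claim follows once we can take $b\asymp r_n$.

For the second claim, let $S_n$ be the estimate of $\beta_1$ from Step (c), averaged over folds, with the fixed choices $W=\varepsilon^2L$ and $D_j=0$. This is the same statistic in both models. If $b\gtrsim n^{-1/2}$, the proof of Lemma 2 shows that $\hat\beta_1^{\rm OLS}-S_n$ is $o_p(b)$ in the first model and $b+o_p(b)$ in the second. The test that rejects when $\tilde\beta_1-S_n>b/2$ then shows that $\mathrm{pr}(|\tilde\beta_1-\hat\beta_1^{\rm OLS}|\ge b/3)\ge1/4-o(1)$ in one of the models.

For general $d$ and $K$, append independent $\mathrm{Ber}(1/2)$ coordinates to $x$ and $c$, and zero columns to $B$. Give the columns of $L$ norm $\varepsilon^{-1}$ and disjoint supports of size $\lfloor p/K\rfloor$. Jensen's inequality preserves Assumption 2(a), and the argument is unchanged.

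It remains to give one construction for each term of $r_n$. For each $n$ we use the one with the larger $b$. In this subsection $\delta_y$ is the point mass at $y$.

*The term $n^{-1/(\alpha\gamma)}$.* Let $N=\lceil(2n)^{1/(\alpha\gamma)}\rceil$, $b=1/N$ and $\theta=b^{\alpha\gamma}\le1/(2n)$. For $M\in\{N-1,N\}$, let $Q_M$ put mass proportional to $\{1+\min(j,M-j)\}^{\alpha-1}$ at $jb$, for $j=0,\ldots,M$. Both normalizing constants are of order $N^\alpha$. Set

$$P_0=Q_N,\qquad P_1=(1-\theta)(Q_{N-1}+b)+\theta\delta_0,\qquad P_1'=(1-\theta)Q_{N-1}+\theta\delta_1 .$$

Then (S5) holds even without the Gaussian convolution.

The masses of $P_0$ and $P_1'$ are comparable except at the point $1$, where they are of order $b^\alpha$ and $b^{\alpha\gamma}$. Their average $\bar P$ thus satisfies $\bar P(A)\lesssim P_0(A)$ and $\bar P(A)\lesssim P_1'(A)^{1/\gamma}$, which gives Assumption 2(a). Both laws put mass $\gtrsim t^\alpha$ on $[0,t]$ and have variance bounded below. The pair $(P_0,P_1)$ is the reflection of $(P_0,P_1')$ about $1/2$, so it is also admissible.

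*The term involving $\varepsilon$.* We use moment matching, in the tradition of Lepski et al. (1999). Let $k=\lfloor a'\log n\rfloor$ and $h=a''\varepsilon k^{-1/2}$, where $a'$ and then $a''$ will be chosen small. Define integers $r,N$ and an even function $\varphi$ as follows.

- If $\gamma=1$, let $r=1$, $\varphi(y)=10|y|$ and $N=3k$.
- If $\gamma>1$, let $r=k$ and $\varphi(y)=\gamma^{|y|/(2k)}$. Let $N\ge3k$ be the smallest multiple of $k$ satisfying the first inequality in (S6).

In both cases,

$$\varphi(N-k)-\varphi(N-2k)\ge10k,\qquad\varphi(N)\lesssim k,\qquad N\lesssim k\log k.\tag{S6}$$

For integer $y$, let $f(y)=e^{-\varphi(y)}/Z$, where $Z=\sum_{|y|\le N}e^{-\varphi(y)}$. Let $G$ be the law with masses $f(y)$ on $|y|\le N$.

For $N-k<|y|\le N+k$, consider the $k$ nodes $\mathrm{sign}(y)\{N-3k+1,\ldots,N-2k\}$ and their Lagrange polynomials $q_j$. The signed measure

$$\nu_y=\delta_y-\sum_jq_j(y)\delta_j$$

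annihilates all polynomials of degree less than $k$. Every node is within $4k$ of $y$, so $|q_j(y)|\le(8k)^{k-1}/(k-1)!\le e^{8k}$. Define

$$G''=G-\sum_{y=-N}^{-N+r-1}f(y)\nu_y+\sum_{y=N+1}^{N+r}f(y)\nu_y .$$

By (S6), the change at a node $j$ is at most $ke^{8k}e^{-10k}f(j)\le f(j)/2$. Thus $G''$ is a probability distribution on $\{-N+r,\ldots,N+r\}$ with masses between $f/2$ and $3f/2$. Its translate $G'=G''-r$ has the same support as $G$.

Let $P_0=P_1$ be the law of $\xi+hY$, where $\xi\sim\mathrm{Ber}(1/2)$ and $Y\sim G$ are independent. Define $P_1'$ in the same way from $G'$, and let $b=rh$. Then $b\asymp\varepsilon(\log n)^{-1/2}$ if $\gamma=1$, and $b\asymp\varepsilon(\log n)^{1/2}$ if $\gamma>1$. We now verify overlap, the edge condition and (S5).

If $\gamma=1$, the masses of $G$ and $G'$ are comparable. If $\gamma>1$, then $\varphi(y\pm r)\le\gamma^{1/2}\varphi(y)$, $Z\asymp k$, and $\sum_ye^{-a\varphi(y)}\lesssim k$ for each fixed $a>0$. Write $e^{-\varphi}=e^{-\gamma^{-1/2}\varphi}e^{-(1-\gamma^{-1/2})\varphi}$ and apply Hölder's inequality to obtain

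$$G(A)^\gamma\lesssim Z^{-1}\sum_{y\in A,\,|y|\le N}e^{-\gamma^{1/2}\varphi(y)}\le\sum_{y\in A,\,|y|\le N}f(y+r)\le2G'(A).$$

The same argument gives $G'(A)^\gamma\lesssim G(A)$. Assumption 2(a) follows in both cases, and adding $\xi$ preserves it by Jensen's inequality.

All three laws have left endpoint $-Nh$. Since $\varepsilon=o(n^{-1/4})$, we have $2Nh\le n^{-1/5}$ for large $n$. If $t\ge2Nh$, the mass within $t$ of the endpoint is at least $1/2$. If $t<2Nh$, it is at least $e^{-\varphi(N)}/(4Z)$. By (S6), this exceeds $n^{-\alpha/5}\ge t^\alpha$ when $a'$ is small. So Assumption 2(b) holds. The laws are bounded and have variance at least $1/4$, which gives Assumption 1(a).

Finally, let $\nu$ be a signed measure on $[-M,M]$ whose moments of order less than $k$ vanish. The Hermite expansion of a shifted normal density and the Cauchy–Schwarz inequality give

$$\|\nu*N(0,1)\|_1\le\|\nu\|_1\Big(\sum_{i\ge k}M^{2i}/i!\Big)^{1/2}.$$

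Apply this to each $\nu_y$, centred at $y$ and rescaled by $h/\varepsilon$. Then $M=4a''k^{1/2}$ and $\|\nu_y\|_1\le e^{9k}$, and for small $a''$ the series is at most $2(16ea''^2)^k$. The coefficients $f(y)$ in $G''-G$ sum to at most two. The left side of (S5) is therefore at most $3(4e^{19/2}a'')^k$, which is below $1/(2n)$ when $a''$ is small relative to $a'$. This proves Theorem 2.

Condition (7) is equivalent to $n^{1/2}r_n\to0$. Its sufficiency follows from Theorem 1 and its necessity from Theorem 2. This proves Corollary 1. ∎

### S5. Proof of Theorem 3

The quantity $\ell_g^TV\ell_g$ is invariant under affine reparametrization of $c$. After changing constants, we may assume that $E(c\mid x=0)=0$ and $E\{\mathrm{cov}(c\mid x)\}=I$. Let

$$u^*=c-E(c\mid x),\qquad\delta^*=-E(c\mid x=1),\qquad\theta^*=(\omega_0^*,\omega^*,\delta^*),$$

and take $R>\|\theta^*\|$. Define

$$\psi^*=\psi(\theta^*;x,u^*)=\{x-\pi_*(c)\}\Phi(c),\qquad S=E(\psi^*\otimes\psi^*),\qquad\Gamma=E\,\partial_\theta\psi(\theta^*;x,u^*).$$

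*Step 1: the moment condition identifies $\theta^*$.* Suppose that $E\psi(\theta;x,u^*)=0$, and let $r=u^*-\delta x=c+(\delta^*-\delta)x$. Uniqueness of Fourier transforms gives $\mathrm{pr}(x=1\mid r)=\pi(\omega_0+\omega^Tr)$. The two conditional laws of $r$ then have the same support. So the compact support of $c$ is invariant under translation by $\delta^*-\delta$, which forces $\delta=\delta^*$. Since $\mathrm{cov}(c)$ is nonsingular, $\theta=\theta^*$.

*Step 2: the information in the moment condition.* For $F\in\mathcal F$, write $f(c)=\langle F,\Phi(c)\rangle$. Choosing $F$ concentrated near one frequency approximates any sine or cosine. These functions $f$ are therefore dense in $C^1$ on every ball, and hence in $L^2$ of the law of $c$. For $\vartheta=(\omega_0,\omega,h)$, direct calculation gives $\langle F,SF\rangle=E(wf^2)$ and

$$\langle F,\Gamma\vartheta\rangle=-E\{wf\,(\omega_0+\omega^Tc)\}-E\big[x\,h^T\nabla\{(1-\pi_*)f\}(c)\big].\tag{S7}$$

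Let $\mathcal I(\vartheta)=\sup_F\{2\langle F,\Gamma\vartheta\rangle-\langle F,SF\rangle\}$. If $h$ is a smooth direction, (8) gives

$$\langle F,\Gamma\vartheta\rangle=E\{wf\,(s_h-\omega_0-\omega^Tc)\},\qquad\mathcal I(\vartheta)=E\{w(s_h-\omega_0-\omega^Tc)^2\}.\tag{S8}$$

Conversely, if $\mathcal I(\vartheta)<\infty$, then $\langle F,\Gamma\vartheta\rangle^2\le\mathcal I(\vartheta)E(wf^2)$. The function $\pi_*$ is smooth and bounded away from zero and one on the support. By (S7) and density, the left side of (8) is then a bounded functional on $L^2(P_1)$, and the Riesz theorem shows that $h$ is smooth. Thus $\min_{\omega_0,\omega}\mathcal I(\vartheta)=J(h)$ for every $h$.

If $\mathcal I(\vartheta)=0$, then $s_h$ is affine and hence bounded. Taking $f(c)=\exp(th^Tc)$ in (8) gives $t\|h\|^2\le\|s_h\|_\infty$ for every $t$. So $h=0$, and then $\vartheta=0$. It follows that $\Gamma$ is injective and that $J$ is positive definite on the smooth directions.

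Define $\mathcal I_\rho=\Gamma^T(S+\rho)^{-1}\Gamma$ and $\Lambda_\rho=\mathcal I_\rho^{-1}\Gamma^T(S+\rho)^{-1}$. For $\rho\le1$ we have $\mathcal I_\rho\succeq\Gamma^T\Gamma/2$, so $\|\Lambda_\rho\|\lesssim\rho^{-1}$. As $\rho\downarrow0$,

$$\vartheta^T\mathcal I_\rho\vartheta=\sup_F\{2\langle F,\Gamma\vartheta\rangle-\langle F,SF\rangle-\rho\|F\|^2\}\uparrow\mathcal I(\vartheta).$$

For $\ell\in\mathbb R^K$, let $\bar\ell=(0,0,\ell)$ and $F_\rho=\Lambda_\rho^T\bar\ell$. The maximizers in $\bar\ell^T\mathcal I_\rho^{-1}\bar\ell=\sup_\vartheta(2\bar\ell^T\vartheta-\vartheta^T\mathcal I_\rho\vartheta)$ stay in a compact set. The monotone limit therefore commutes with the supremum, giving $\bar\ell^T\mathcal I_\rho^{-1}\bar\ell\to\ell^TV\ell$.

Now $\langle F_\rho,SF_\rho\rangle\le\langle F_\rho,(S+\rho)F_\rho\rangle=\bar\ell^T\mathcal I_\rho^{-1}\bar\ell$. In the other direction, $\langle F_\rho,\Gamma\vartheta\rangle=\bar\ell^T\vartheta$ implies that $\langle F_\rho,SF_\rho\rangle\ge2\bar\ell^T\vartheta-\mathcal I(\vartheta)$ for every $\vartheta$. Hence

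$$\mathrm{var}\langle F_\rho,\psi^*\rangle=\langle F_\rho,SF_\rho\rangle\to\ell^TV\ell.\tag{S9}$$

*Step 3: the noisy scores satisfy the moment condition exactly.* This step uses the sufficiency identity of Stefanski & Carroll (1987). Let $z'=z+\Xi\omega^*x$. The ratio of its densities given $x=1$ and $x=0$ is $\exp(\omega^{*T}z'-\omega^{*T}\Xi\omega^*/2)$. Bayes' formula shows that $v'=c+z'$ satisfies

$$\mathrm{pr}(x=1\mid v')=\pi(\omega_0^*-\omega^{*T}\Xi\omega^*/2+\omega^{*T}v').\tag{S10}$$

Let $\bar v_0,\bar v_1$ be the group means of $c_i+z_i$ in $I_{j+2}$. Because $\|\Xi\|=o(n^{-1/2})$, we have $\bar v_x=E(c\mid x)+O_p(n^{-1/2})$ and $\hat\Psi=I+O_p(n^{-1/2})$. Condition on this fold as well, and put

$$\delta_n=-\hat\Psi^{-1/2}(\bar v_1-\bar v_0+\Xi\omega^*).$$

Then $\tilde u-\delta_nx=\hat\Psi^{-1/2}(v'-\bar v_0)$. By (S10), there is a $\theta_n=\theta^*+O_p(n^{-1/2})$, with last component $\delta_n$, for which $E\psi(\theta_n;x,\tilde u)=0$. Since $\bar u_1-\bar u_0=\Delta+\bar v_1-\bar v_0$,

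$$D-\Delta=\hat\Psi^{1/2}(\hat\delta-\delta_n)-\Xi\omega^*=\hat\Psi^{1/2}(\hat\delta-\delta_n)+o_p(n^{-1/2}).\tag{S11}$$

*Step 4: linearization.* On $\|\theta\|\le R$, the derivatives of $\psi$ in $(\theta,u)$ up to order two are $\lesssim1+\|u\|^2$. The difference $\tilde u-u^*$ is $O(n^{-1/4})$ in every fixed $L^q$ norm. The law of large numbers and equicontinuity show that $\bar\psi(\theta)$ converges uniformly to $E\psi(\theta;x,u^*)$. By Step 1, $\tilde\theta\to\theta^*$ in probability.

Step 3 and Chebyshev's inequality give $\|\bar\psi(\tilde\theta)\|\le\|\bar\psi(\theta_n)\|=O_p(n^{-1/2})$. A Taylor expansion and the injectivity of $\Gamma$ then give $\tilde\theta-\theta_n=O_p(n^{-1/2})$. It follows that $\hat\Gamma-\Gamma$ and $\hat S-S$ are $O_p(n^{-1/4})$ in Hilbert–Schmidt norm. The resolvent identity gives

$$\|\hat\Lambda-\Lambda_\rho\|=O_p(n^{-1/4}\log^3n).\tag{S12}$$

Because $\hat\Lambda\hat\Gamma=I$, a second-order expansion at $\tilde\theta$ yields $\hat\theta-\theta_n=-\hat\Lambda\bar\psi(\theta_n)+O_p(n^{-1}\log n)$. The terms $\psi(\theta_n;x_i,\tilde u_i)-\psi_i^*$ are independent and centred, with second moments $O(n^{-1/2})$. Their average is therefore $O_p(n^{-3/4})$, and

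$$\hat\theta-\theta_n=-\Lambda_\rho\,m^{-1}\sum_{i\in I_j}\psi_i^*+o_p(n^{-1/2}).$$

By (S9), the $\delta$-component of this expression is $O_p(n^{-1/2})$, and it is $o_p(n^{-1/2})$ if $V=0$. In the latter case, (S11) and Lemma 2 give the claim about the maximum over $g$. In general they give, with $\ell=\ell_g$,

$$\hat\beta_g-\hat\beta_g^{\rm OLS}=-n^{-1}\sum_{i=1}^n\langle F_\rho,\psi_i^*\rangle+o_p(n^{-1/2}).\tag{S13}$$

The summands are independent, centred and $O(\log n)$. They are uncorrelated with the summands $G^{-1}q_ie_{gi}$ in the oracle's expansion. The Lindeberg theorem and (S9) prove both limits. Consistency of the variance estimate follows from (S9), (S12), the bound on $\hat S-S$ and Lemma 2. ∎

### S6. Proof of Theorem 4

Let $h=V\ell_g$. This is a smooth direction, and $J(h)=\ell_g^Th=\ell_g^TV\ell_g$. Let $(\omega_0,\omega)$ attain the minimum defining $J(h)$. Put $q=\pi_*s_h$. Taking $f=1$ in (8) shows that $Eq(c)=0$.

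We define a submodel with parameters $t\in\mathbb R$ and $\tau=(\tau_0,\tau_x,\tau_r)\in\mathbb R^{K+2}$, omitting $t$ if $h=0$. Reweight the law of $c$ in proportion to $\pi\{2tq(c)\}$, and give $x$ the logistic coefficients $(\omega_0^*+t\omega_0,\;\omega^*+t\omega)$. Put $r=c+thx$. Generate $y=\mu+Bx+Lr+e$, and add $\tau_0+\tau_xx+\tau_r^Tr$ to its $g$th coordinate. This is a model of the required kind, and its $g$th effect is

$$\beta_g(t,\tau)=\beta_g+\tau_x+t(\ell_g+\tau_r)^Th .$$

Reveal the $r_i$ to the statistician, which only enlarges the class of estimators. The likelihood ratio then depends only on the variables $(x_i,r_i,y_{gi}-\mu_g-\beta_gx_i)$. They are independent and identically distributed, from a parametric family that does not depend on $n$.

We check that this family is differentiable in quadratic mean at zero. The reweighting has score $q$ (van der Vaart, 1998, Example 25.16), and the logistic and Gaussian factors are standard. For the translation, let $\nu$ be the projection of $P_1$ on $h^\perp$. Disintegrating (8) along lines parallel to $h$ shows that $P_1$ has a density $f_1$ with respect to the product of $\nu$ and Lebesgue measure. This density is absolutely continuous on almost every such line, with derivative $s_hf_1$ along $h$. So $f_1^{1/2}$ has the square-integrable derivative $s_hf_1^{1/2}/2$, and its translates are differentiable in $L^2$. Translations form a strongly continuous unitary group, so the scores of the translation and of the other perturbations add.

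The score for $t$ is therefore

$$q(c)+\{x-\pi_*(c)\}(\omega_0+\omega^Tc)-xs_h(c)=-\{x-\pi_*(c)\}\{s_h(c)-\omega_0-\omega^Tc\},$$

which has variance $J(h)$. The score for $\tau$ is $(1,x,c)e_g/\sigma_g^2$, and the two are uncorrelated. The information bound for $\beta_g(t,\tau)$ is $v_g$ if $h=0$, and otherwise

$$v_g+(\ell_g^Th)^2/J(h)=v_g+\ell_g^TV\ell_g .$$

The convolution theorem (van der Vaart, 1998, Theorem 8.8) states that, in a family differentiable in quadratic mean with nonsingular information, the limit law of a regular estimator is the centred normal law with this variance convolved with another law. This proves the first claim.

By (S8), the covariance of the summand $-\langle F_\rho,\psi^*\rangle$ in (S13) with the score for $t$ is $\langle F_\rho,\Gamma(\omega_0,\omega,h)\rangle=\ell_g^Th$. The covariance of the oracle's summand with the score for $\tau$ is $(0,1,0)$, and the cross-covariances vanish. These are the derivatives of $\beta_g(t,\tau)$ at zero, so Le Cam's third lemma shows that Algorithm 2 is regular.

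Finally, the oracle has limit law $N(0,v_g)$ under every local alternative. An estimator equivalent to it under all of them would be regular with that limit, which is impossible when $\ell_g^TV\ell_g>0$. ∎

## References

Bing, X., Ning, Y. & Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* **50**.

Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9**.

Carrasco, M. & Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Economet. Theory* **16**.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Economet.* **32**.

Du, J.-H., Wasserman, L. & Roeder, K. (2023). Simultaneous inference for generalized linear models with unmeasured confounders. arXiv:2309.07261.

Fan, J. & Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Am. Statist. Assoc.* **117**.

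Gagnon-Bartsch, J. A. & Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* **13**.

Gerard, D. & Stephens, M. (2020). Empirical Bayes shrinkage and false discovery rate estimation, allowing for unwanted variation. *Biostatistics* **21**.

Goldenshluger, A. & Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* **68**.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. & Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* **49**.

Ibragimov, I. A. & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Rel. Fields* **113**.

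Luo, X. & Wei, Y. (2019). Batch effects correction with unknown subtypes. *J. Am. Statist. Assoc.* **114**.

McKennan, C. & Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika* **106**.

Saha, A., Bates, S. & Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Shuai, K., Luo, S., Zhang, Y., Xie, F. & He, Y. (2023). Identifiability of causal effects with non-Gaussianity and auxiliary covariates. arXiv:2304.14895.

Smith, R. L. (1994). Nonregular regression. *Biometrika* **81**.

Stefanski, L. A. & Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* **74**.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

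Wang, J., Zhao, Q., Hastie, T. & Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45**.

Wang, R. & Miao, W. (2024). Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211.

Zheng, J., Wu, J., D'Amour, A. & Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

Zhou, Y., Tang, D., Kong, D. & Wang, L. (2024). The promises of parallel outcomes. *Biometrika* **111**; arXiv:2012.05849.
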